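# Separating Belief Propagation from Learned Convex Inference of Small Linear-Programming Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether learning can make convex variational inference as accurate as loopy belief propagation (BP) at predicting labels from noisy evidence. We show that in general it cannot, for any convex free energy that is approximated by a small linear program. This class contains the tree-reweighted entropy, the provably convex counting number entropies, and their strongly convex versions. We construct bounded-degree models on $n$ variables in which the error of BP tends to zero, while every convex free energy of linear-programming size at most $\exp(n^{1/40})$ does asymptotically no better than ignoring the graph. The free energy and its parameters may be tailored to the model, and the evidence may enter through log-likelihoods with learned weights between $n^{-1/40}$ and $n^{1/40}$. If the modulus of convexity is at least $n^{-1/40}$, arbitrary bounded local features of the evidence do not help either. A similar gap holds in a random sparse spin glass, for weights in a fixed range. No complexity assumption is needed. The main tool is a theorem that limited independence nearly preserves the expected value of any small linear program with a locally generated objective. Large semidefinite programs are not covered.

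## 1. Introduction

Convex free energies can be minimized reliably, and strongly convex ones give marginals that are stable under perturbation. Yet the non-convex Bethe approximation is often more accurate (Meshi et al., 2009). Wainwright (2006) proposed that learning can compensate for the bias of a convex method, if the same approximation is used for training and for prediction. London, Huang and Getoor (2015) developed this proposal. They recommended a modulus of convexity that does not decay with the size of the graph, and showed how to obtain one by optimizing counting numbers.

For marginals without evidence, learning removes the bias, because it matches moments. Prediction is harder, since one set of parameters must serve for exponentially many values of the evidence. It is natural to hope that better counting numbers, larger regions, auxiliary variables or a better training objective would close any remaining gap to BP.

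We prove that these remedies can all fail together. We measure a convex free energy by the number of inequalities that a linear program needs to approximate it. On the models that we construct, every free energy of size up to a stretched exponential gains essentially nothing from the graph, under the conditions on evidence potentials given in Section 2. BP recovers almost every label. The bounds hold for each choice of parameters, so the training objective and the amount of training data are irrelevant.

The obstacle is the size of the program. On our main family, a much larger free energy with constant modulus has vanishing error. Thus accuracy is compatible with a constant modulus, and it is compatible with fast inference, but no small program that reads its evidence through bounded local features achieves both accuracy and a constant modulus.

The proof has three steps. We first show that a smoothed nonnegative function is exponentially close to the square of a low-degree polynomial. From this we deduce that a small linear program has nearly the same expected value on $d$-wise independent labels as on fully independent labels. Finally, we bound the error of convex inference by a difference of two such values.

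### 1.1. Related Work

Kulesza and Pereira (2007) gave small examples in which a particular relaxation limits what can be learned. Ghazi and Lee (2015) proved lower bounds for Sherali–Adams and Lasserre decoding of random parity-check codes. Bazzi et al. (2014) showed that spatial coupling does not help the standard linear-programming decoder. These results fix a relaxation or a hierarchy, whereas we let the constraints, the entropy and the parameters depend arbitrarily on the model. Risteski (2016) obtained positive results for convex hierarchies on dense and low-threshold-rank graphs.

Celentano and Montanari (2022) proved a gap between convex penalties and message passing in high-dimensional regression. Their gap arises from convexity of the penalty alone. Ours cannot, because exact inference is itself convex. Yu and Zadik (2026) showed that stable estimators fail when the Bayes error jumps under slight extra noise. Our obstruction is different, since an accurate Lipschitz estimator exists.

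The closest technical work concerns extended formulations. Chan et al. (2013) and Kothari et al. (2017) proved size lower bounds for linear programs that approximate constraint satisfaction, and Brown-Cohen and Raghavendra (2020) treated random instances. There, one feasible region must serve for many constraint graphs. A learned free energy need only serve for one. Göös et al. (2018) proved strong bounds for a fixed graph, but for exact formulations. We need a bound that is approximate, average-case and valid for a fixed graph, and we know of no earlier bound of this kind for general linear programs.

We borrow several ideas. The factorization of slacks is due to Yannakakis (1991). Our truncated kernel is a form of pseudocalibration (Barak et al., 2016). Lee et al. (2015) replaced factors by low-degree squares, using a different argument. Polynomial approximation through complex noise operators follows Eskenazis and Ivanisvili (2020). Placing the easily decoded information in a small part of the input is a device from Bubeck et al. (2019).

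## 2. Background and Notation

Let $Y\in\{\pm1\}^M$ be the *target* variables of a graphical model. As in Wainwright (2006), the evidence is Gaussian. We observe
$$X=tY+\sqrt t\,Z,$$
where $t>0$ is fixed and $Z$ is an independent standard Gaussian vector. The log-likelihood of $y$ is then $X\cdot y$, up to a constant. There may also be *side evidence* $X'$ about other variables. The error of an estimate $\bar\mu$ is
$$\mathrm{MSE}=\tfrac1M\,\mathbb E\|\bar\mu-Y\|_2^2 .$$

Let $b(t)=1-\mathbb E\tanh(t+\sqrt t\,Z_1)$ be the least error in estimating a uniform sign from its own observation. This is the error obtained by ignoring the graph. The function $b$ is positive, continuous and decreasing, with $b(0)=1$. We call $Y$ *$d$-wise independent* if any $d$ of its entries are independent uniform signs.

A convex inference method is given by a closed convex function $\Phi^*$ with nonempty domain in $[-1,1]^p$, and by *evidence potentials* $\theta=\theta(X,X')\in\mathbb R^p$. It returns a maximizer in
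$$\Phi(\theta)=\max_\mu\ \theta\cdot\mu-\Phi^*(\mu).$$
The first $M$ coordinates of $\mu$, written $\bar\mu$, estimate $Y$. The function $\Phi^*$ contains the constraints, the negative entropy and all learned potentials that do not depend on the evidence. We refer to it as the free energy. It has *modulus* $\kappa$ if $\Phi^*(\mu)-\frac\kappa2\|\bar\mu\|_2^2$ is convex, which is weaker than $\kappa$-strong convexity in all coordinates.

**Definition 1.** A free energy is *$R$-polyhedral* if its epigraph is an affine image of a polyhedron defined by at most $R$ inequalities and any number of equations. It has *size* at most $R$ if it differs by at most $1$ from an $R$-polyhedral function with the same domain.

**Lemma 1.** *Consider a polytope defined by $R_0$ inequalities, and on it the sum of a linear function and $\sum_{j=1}^Jc_j\varphi_j$, with $c_j\ge0$. Suppose each $\varphi_j$ is either $u\ln(u/v)$ with $0\le u\le v\le1$, or $u^2$ with $|u|\le1$, for affine functions $u,v$. After any auxiliary variables are minimized out, this function has size at most $R_0+J(2+\sum_jc_j)$.*

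The proof is in Appendix A. Negative entropies and negative conditional entropies are sums of terms $u\ln(u/v)$. The lemma therefore covers tree-reweighting (Wainwright et al., 2005), conditional entropy decompositions (Globerson and Jaakkola, 2007), counting numbers that satisfy the conditions of Heskes (2006), and the strongly convexified entropies of London et al. (2015). With bounded regions and polynomially bounded coefficients, all have polynomial size. Learned linear terms cost nothing, however large they are.

The evidence potentials must be restricted in some way, since otherwise they could run BP themselves. We consider two classes.

**Definition 2.** Evidence potentials are *$K$-weighted* if the potential of each observed variable is its observation times a weight in $[1/K,K]$, and all other potentials vanish. They are *$K$-local* if each is a measurable function of at most $K$ observations with values in $[-K,K]$, and each observation enters at most $K$ potentials.

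The true log-likelihoods are $1$-weighted. In a bounded-degree graph, bounded node and edge features of fixed radius are $O(1)$-local. Below, $C,C_0,C_1$ are absolute constants.

## 3. A Barrier for Small Convex Programs

The results of this section make no reference to a graph. Their proofs are in Appendix B.

### 3.1. Smoothing Produces Low-Degree Square Roots

For $0<\sigma<1$ and $\rho=\sqrt{1-\sigma^2}$, let $T_\rho f(x)=\mathbb Ef(\rho x+\sigma Z)$. Norms of functions refer to the standard Gaussian measure on $\mathbb R^M$.

**Lemma 2.** *Let $L\ge2$ and $e^{-L}\le\sigma<1$. For every measurable $f:\mathbb R^M\to[0,1]$, there is a real polynomial $P$ of degree at most $C_0L^6\sigma^{-3}$ such that*
$$\|T_\rho f-P^2\|_2\le13e^{-L}.$$

The degree is independent of the dimension and polylogarithmic in the inverse error. Approximating the square root uniformly on $[0,1]$ would instead require degree exponential in $L$. The improvement comes from bounding the derivatives of $T_\rho f+e^{-L}$ relative to its value.

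### 3.2. Small Programs Cannot Detect Limited Independence

The *oscillation* of a function is its maximum minus its minimum.

**Theorem 1.** *Let $\Phi^*$ be $R$-polyhedral. Let $\theta:\{\pm1\}^M\to\mathbb R^p$ have coordinates that each depend on at most $k\ge1$ inputs, with oscillations summing to at most $A$. If $Y$ is $d$-wise independent and $U$ is uniform on $\{\pm1\}^M$, then*
$$\big|\mathbb E\Phi(\theta(Y))-\mathbb E\Phi(\theta(U))\big|\le CkA\,L^2d^{-1/3},\qquad L=2+\ln(Rd).$$

For example, take $\theta(y)=y$, and let $Y$ be uniform on a binary linear code of dual distance greater than $d$. Consider any relaxation of the code inside $[-1,1]^M$ that uses $\exp(o(d^{1/6}))$ inequalities, with auxiliary variables allowed. The theorem says that its best correlation with a random sign vector is $(1-o(1))M$ in expectation, which is almost that of the whole cube.

### 3.3. Equal Values Imply Inaccurate Marginals

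To pass from values to marginals, we subtract the penalty $\frac\eta2\|\bar\mu-Y\|_2^2$ from the objective. If inference is accurate, the optimal value barely drops. If the labels are independent, it must drop substantially. By Theorem 1, the two drops are nearly equal.

**Proposition 1.** *Let $Y$ be $d$-wise independent, and let $\Phi^*$ have size at most $R$. Suppose that for every $z$, the coordinates of $y\mapsto\theta(ty+\sqrt t\,z,0)$ each depend on at most $k$ inputs and have oscillations summing to at most $A$. Let*
$$B=\mathbb E\|\theta(X,X')-\theta(X,0)\|_1,\qquad L=2+\ln\big((R+2M^2)d\big),$$
*and, for $0<\eta\le1$, let*
$$\delta=\frac{C}{\eta M}\Big(1+B+(k+1)(A+2\eta M)L^2d^{-1/3}\Big).$$

*(a) If $\theta_a=w_aX_a$ with $w_a\ge w>0$ for $a\le M$, and no other potential depends on $X$, then*
$$\mathrm{MSE}\ge b\big((t+\eta/w)^2/t\big)-\delta .$$

*(b) If $\Phi^*$ has modulus $\kappa>0$, then*
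$$\mathrm{MSE}\ge\frac{\kappa}{\kappa+\eta}\,b(t)-\delta .$$

Side evidence enters this bound only through its total weight $B$. BP, by contrast, can amplify a small amount of side evidence. This is the source of both separations.

## 4. Two Separations

Both models start from $N$ independent uniform signs $S_1,\dots,S_N$, with $N$ divisible by $3$. Give each sign $D$ *sockets*, and arrange the $ND$ sockets uniformly at random into $M=ND/3$ triples. The target $Y_a$ is the product of the three signs in triple $a$. Proofs for this section are in Appendix C.

**Lemma 3.** *If $D^2=o(N)$, then with probability $1-o(1)$ over the arrangement, $Y$ is $d$-wise independent for $d=\lfloor N/(28D)^2\rfloor$.*

### 4.1. A Sparse Spin Glass

Let $D$ be constant, and observe every $S_i$ through the same channel as the targets. The posterior is
$$p(s\mid X,X')\propto\exp\Big(\sum_iX'_is_i+\sum_{a=(i,j,l)}X_a\,s_is_js_l\Big).$$
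This is a three-spin glass with random fields, of the kind introduced into coding by Sourlas (1989). It has no hard constraints and no unobserved variables.

**Theorem 2.** *Fix $t,\varepsilon>0$ and $K\ge1$. For every sufficiently large $D$ there is $c>0$ such that the following hold with probability $1-o(1)$ over the arrangement, as $N\to\infty$.*

1. *After two rounds, BP has MSE at most $\varepsilon$ on both the targets and the spins.*
2. *Every convex free energy of size at most $\exp(cN^{1/6})$, with $K$-weighted evidence potentials, has MSE at least $b(t)-\varepsilon$ on the targets.*
3. *If its node and factor pseudomarginals are locally consistent, it also has MSE at least $(b(t)-\varepsilon)/9$ on the spins.*

For weak evidence, $b(t)$ is close to $1$. The gap on the targets is then almost the whole distance between perfect recovery and guessing.

### 4.2. A Constant Modulus Can Be Too Much

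In Theorem 2 the degree depends on the range of the weights, and features of fixed radius could decode the spins directly. Our second model removes both weaknesses.

Let $D=2^h$ and $N=3D^5$, so that $M=D^6$. Let $r$ be the least power of two that is at least $\ln^3M$. Replace each $S_i$ by a tree of variables, all constrained to equal $S_i$. The root of this tree has two complete binary subtrees. One has the $D$ sockets as its leaves, and the other has $r$ leaves called *pilots*. A parity constraint joins each triple of sockets to its target $Y_a$.

The targets and pilots are observed through the channel of Section 2, and the other variables are unobserved. The model has $n=\Theta(M)$ variables. Each lies in at most three constraints, and each constraint has at most four variables.

**Theorem 3.** *Fix $t>0$ and let $K=n^{1/40}$. With probability $1-o(1)$ over the arrangement, the following hold.*

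1. *Parallel BP from uniform messages has MSE $o(1)$ at every round after the first $O(\log n)$.*
2. *Some free energy of modulus $t$, with the true log-likelihoods as evidence potentials, has MSE $o(1)$.*
3. *Every convex free energy of size at most $e^K$, with $K$-weighted evidence potentials, has MSE at least $b(t)-o(1)$.*
4. *Every free energy of size at most $e^K$ and modulus at least $1/K$, with $K$-local evidence potentials, has MSE at least $b(t)-o(1)$.*

*The $o(1)$ terms are uniform over rounds, free energies and potentials.*

Part 4 bears directly on the choice of modulus. On these models, a small program with bounded local features can benefit from the graph only if its modulus decays at least polynomially in $n$. This is consistent with the learning bound of London et al. (2015), which concerns marginals without evidence.

## 5. Conclusion

On some bounded-degree models, the gap between BP and convex inference survives every choice of entropy, relaxation and learned parameters within the size and evidence restrictions above. A small convex program cannot exploit dependence that appears only among many variables at once, even when a little side evidence lets BP do so.

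We have not optimized the exponents. The main open case is that of large semidefinite constraints, such as log-determinant relaxations. Our method would need a matrix-valued version of Lemma 2, which we have not proved.

## References

Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A., and Potechin, A. A nearly tight sum-of-squares lower bound for the planted clique problem. *FOCS*, 2016.

Bazzi, L., Ghazi, B., and Urbanke, R. Linear programming decoding of spatially coupled codes. *IEEE Trans. Information Theory*, 2014.

Brown-Cohen, J. and Raghavendra, P. Extended formulation lower bounds for refuting random CSPs. *SODA*, 2020.

Bubeck, S., Lee, Y. T., Price, E., and Razenshteyn, I. Adversarial examples from computational constraints. *ICML*, 2019.

Celentano, M. and Montanari, A. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 2022.

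Chan, S. O., Lee, J., Raghavendra, P., and Steurer, D. Approximate constraint satisfaction requires large LP relaxations. *FOCS*, 2013.

Epperson, J. The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *J. Functional Analysis*, 1989.

Eskenazis, A. and Ivanisvili, P. Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields*, 2020.

Ghazi, B. and Lee, E. LP/SDP hierarchy lower bounds for decoding random LDPC codes. *SODA*, 2015.

Globerson, A. and Jaakkola, T. Approximate inference using conditional entropy decompositions. *AISTATS*, 2007.

Göös, M., Jain, R., and Watson, T. Extension complexity of independent set polytopes. *SIAM J. Computing*, 2018.

Heskes, T. Convexity arguments for efficient minimization of the Bethe and Kikuchi free energies. *JAIR*, 2006.

Kothari, P., Meka, R., and Raghavendra, P. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*, 2017.

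Kulesza, A. and Pereira, F. Structured learning with approximate inference. *NIPS*, 2007.

Lee, J., Raghavendra, P., and Steurer, D. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

London, B., Huang, B., and Getoor, L. The benefits of learning with strongly convex approximate inference. *ICML*, 2015.

Meshi, O., Jaimovich, A., Globerson, A., and Friedman, N. Convexifying the Bethe free energy. *UAI*, 2009.

Nelson, E. The free Markoff field. *J. Functional Analysis*, 1973.

Risteski, A. How to calculate partition functions using convex programming hierarchies: provable bounds for variational methods. *COLT*, 2016.

Sourlas, N. Spin-glass models as error-correcting codes. *Nature*, 1989.

Wainwright, M. Estimating the "wrong" graphical model: Benefits in the computation-limited setting. *JMLR*, 2006.

Wainwright, M., Jaakkola, T., and Willsky, A. A new class of upper bounds on the log partition function. *IEEE Trans. Information Theory*, 2005.

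Weissler, F. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Functional Analysis*, 1979.

Yannakakis, M. Expressing combinatorial optimization problems by linear programs. *J. Computer and System Sciences*, 1991.

Yu, X. and Zadik, I. Stable algorithms lower bounds for estimation. arXiv:2603.22192, 2026.

## A. Preliminaries

### A.1. Properties of Gaussian Smoothing

Let $(H_\alpha)$ be the orthonormal Hermite basis, and let $W_j(f)$ be the sum of the squared coefficients of $f$ of total degree $j$. For complex $|z|\le1$, the operator $T_z$ multiplies the degree-$j$ part by $z^j$. This agrees with Section 3.1 for $z=\rho$. Tensors carry the Euclidean norm of their entries. The following facts hold in every dimension.

**Fact 1** (Nelson, 1973). *For $0\le s\le1$, $\sum_js^jW_j(f)\le\|f\|_{1+s}^2$.*

**Fact 2** (Weissler, 1979; Epperson, 1989). *If $|z|<1$ and $\big|\arg\frac{1-z}{1+z}\big|\le\pi/3$, then $T_z$ is a contraction on complex $L^4$.*

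**Fact 3** (Gaussian integration by parts). *If $f$ and all its derivatives are bounded, then $\mathbb E\|\nabla^jf(Z)\|^2=\sum_i i(i-1)\cdots(i-j+1)\,W_i(f)$.*

### A.2. Proof of Lemma 1

Let $q=\lfloor\sum_jc_j\rfloor+1$. For every $s>0$,
$$u\ln(u/v)\ge u(1+\ln s)-sv.$$
If $s$ is the least element of $\{1/q,2/q,\dots,1\}$ with $sv\ge u$, the two sides differ by at most $1/q$. Likewise, the maximum of $q+1$ equally spaced tangents approximates $u^2$ on $[-1,1]$ within $1/q^2$.

Replace each $\varphi_j$ by a new variable that is bounded below by these affine functions. This uses at most $J(q+1)$ inequalities and changes the objective by at most $1$. Minimizing out a variable projects the epigraph and preserves the error bound. ∎

## B. Proofs from Section 3

### B.1. Proof of the Square Root Lemma (Lemma 2)

Put $F=T_\rho f+e^{-L}$ and $g=\sqrt F$, so that $e^{-L}\le F\le2$.

**Step 1: relative derivative bounds.** Fix $x$, and define
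$$\pi(z)=\frac{f(\rho x+\sigma z)+e^{-L}}{F(x)}.$$
Then $\mathbb E\pi(Z)=1$ and $0\le\pi\le2e^L$. For $s=1/L$, this gives $\mathbb E\pi^{1+s}\le(2e^L)^s\le4$. Fact 1 now yields $W_j(\pi)\le16L^j$.

Shifting the Gaussian, with $u=\rho v/\sigma$, we have
$$\frac{F(x+v)}{F(x)}=\mathbb E\big[\pi(Z)e^{u\cdot Z-\|u\|^2/2}\big]=\sum_\alpha\hat\pi(\alpha)\frac{u^\alpha}{\sqrt{\alpha!}} .$$
Write this series as $1+\sum_{j\ge1}\langle A_j,v^{\otimes j}\rangle$, with symmetric tensors $A_j$. Then
$$\|A_j\|=(\rho/\sigma)^j\sqrt{W_j(\pi)/j!}\le4(\sqrt L/\sigma)^j .$$

The order-$j$ Taylor tensor of the square root of this series is the symmetrization of
$$\sum_{l\ge1}\binom{1/2}{l}\sum_{\substack{j_1+\dots+j_l=j\\ j_1,\dots,j_l\ge1}}A_{j_1}\otimes\dots\otimes A_{j_l}.$$
There are $2^{j-1}$ terms, and the binomial coefficients have magnitude at most $1$. Norms multiply under tensor products and do not increase under symmetrization. Since $g\le\sqrt2$, we obtain, for all $x$ and $j\ge1$,
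$$\|\nabla^jg(x)\|\le j!\,\beta^{j/2},\qquad\beta=64L/\sigma^2. \tag{1}$$

**Step 2: replacing $g$ by a smoothed function.** Let $q=\lceil L\rceil$. For $i\ge4q$, we have $i(i-1)\cdots(i-2q+1)\ge(i/2)^{2q}$. By Fact 3 and Eq. 1,
$$\sum_ii^{2q}W_i(g)\le2(4q)^{2q}+2^{2q}\big((2q)!\big)^2\beta^{2q}\le4(8q^2\beta)^{2q}.$$

Set $\tau=1/(128q^2\beta)$, $T=T_{e^{-\tau}}$ and $g_0=(I-T)^qg$. Since $1-e^{-\tau i}\le\tau i$, we get $\|g_0\|_2\le2\cdot16^{-q}$. Also $\|g_0\|_\infty\le2^q\sqrt2$. Hence
$$\|g_0\|_4\le\big(\|g_0\|_2\|g_0\|_\infty\big)^{1/2}\le2\cdot8^{-q/2}\le2e^{-L}.$$
Moreover, $g-g_0=Tg_1$, where $g_1=\sum_{i=0}^{q-1}(I-T)^ig$ satisfies $\|g_1\|_\infty\le2^{q+1}$.

**Step 3: polynomial approximation in $L^4$.** For $\omega$ in the open unit disc, define $z(\omega)$ by
$$\frac{1-z}{1+z}=\Big(\frac{1-\omega}{1+\omega}\Big)^{2/3}.$$
This function is holomorphic, vanishes at $0$, and takes values in the region of Fact 2. So $\omega\mapsto T_{z(\omega)}g_1$ is bounded in $L^4$ by $2^{q+1}$. Its pairing with any polynomial is holomorphic, and polynomials are dense in $L^{4/3}$. It is therefore a holomorphic $L^4$-valued function, with an expansion $\sum_j\omega^jP_j$.

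Cauchy's estimate gives $\|P_j\|_4\le2^{q+1}$. Because $z(\omega)^i=O(\omega^i)$, the coefficient $P_j$ has no Hermite component of degree above $j$. It is thus a polynomial of degree at most $j$, and it is real because $z(\omega)$ is real for real $\omega$.

Choose $\omega\in(0,1)$ with $z(\omega)=e^{-\tau}$. Then
$$1-\omega\ge\tanh(\tau/2)^{3/2}\ge(\tau/3)^{3/2}=:\nu .$$
For $P=\sum_{j\le m}\omega^jP_j$, it follows that $\|P-Tg_1\|_4\le2^{q+1}e^{-\nu m}/\nu$. Here $1/\nu=O(L^{9/2}\sigma^{-3})$, and $\ln(1/\nu)=O(L)$ because $\sigma\ge e^{-L}$. Some $m=O(L^{11/2}\sigma^{-3})$ therefore makes this error at most $e^{-L}$.

We now have $\|P-g\|_4\le3e^{-L}$, and hence $\|P+g\|_4\le4$. Hölder's inequality gives $\|P^2-F\|_2\le12e^{-L}$. Finally, $F-T_\rho f=e^{-L}$. ∎

### B.2. Proof of the Limited Independence Theorem (Theorem 1)

Write $\psi(y)=\Phi(\theta(y))$. Since the domain lies in $[-1,1]^p$, the function $\Phi$ is $1$-Lipschitz in the $1$-norm. So $\psi$ has oscillation at most $A$.

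Set $\sigma=C_1L^2d^{-1/3}$. If $k\sigma\ge1$, the claim is immediate. Otherwise let $\rho=\sqrt{1-\sigma^2}$ and $m=\lceil C_0L^6\sigma^{-3}\rceil$, where we may assume $C_0\ge1$. For $C_1$ large enough,
$$4m\le d,\qquad m+k\le d,\qquad\sigma\ge e^{-L},\qquad\rho^m\le e^{-\sigma^2m/2}\le e^{-L}.$$

**Step 1: factorization.** For each $y$, fix optimal primal and dual solutions of the linear program for $\Phi(\theta(y))$. Let $\mu(y)$ be the resulting pseudomarginals, $s_i(y)\ge0$ the slacks of the inequalities, and $\lambda_i(y)\ge0$ their multipliers. By strong duality, the suboptimality of the solution for $y$ in the program for $y'$ is
$$\Gamma(y',y):=\psi(y')-\psi(y)-\big(\theta(y')-\theta(y)\big)\cdot\mu(y)=\sum_{i\le R}\lambda_i(y')s_i(y).$$
We have $\Gamma\le2A$ everywhere, so $(\max\lambda_i)(\max s_i)\le2A$ for each $i$. After rescaling,
$$\Gamma(y',y)=2A\sum_{i\le R}f_i(y')g_i(y),\qquad0\le f_i,g_i\le1. \tag{2}$$

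**Step 2: a signed coupling.** Let $G^\circ$ be a standard Gaussian vector, and take $U=\operatorname{sign}G^\circ$. Independently, let $G_a=Y_a|Z_a|$, with $Z$ standard Gaussian and independent of $Y$. Any $d$ coordinates of $G$ are independent standard Gaussians. For a function $\Theta$ of two sign vectors, define
$$\widetilde{\mathbb E}\,\Theta=\mathbb E\Big[\Theta(U,Y)\sum_{|\alpha|\le m}\rho^{|\alpha|}H_\alpha(G^\circ)H_\alpha(G)\Big].$$

For $f$ on the cube, let $\Pi f$ be the part of $T_\rho(f\circ\operatorname{sign})$ of degree at most $m$. Integrating over $G^\circ$ gives, for all $f,g$,
$$\widetilde{\mathbb E}\,[f(U)g(Y)]=\mathbb E[\Pi f(G)\,g(Y)]. \tag{3}$$
If $g$ depends on at most $k$ inputs, then $g(Y)H_\alpha(G)$ depends on at most $m+k\le d$ coordinates of $G$. Integrating over $G$ then gives
$$\widetilde{\mathbb E}\,[f(U)g(Y)]=\mathbb E[f(U)\,\Pi g(G^\circ)]. \tag{4}$$
Taking $f=1$ in Eq. 3 and $g=1$ in Eq. 4 shows that both marginals are exact:
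$$\widetilde{\mathbb E}\,\psi(Y)=\mathbb E\psi(Y),\qquad\widetilde{\mathbb E}\,\psi(U)=\mathbb E\psi(U). \tag{5}$$

**Step 3: the linear term is small.** Let $o_u$ be the oscillation of the coordinate $\theta_u$. Two standard Gaussians with correlation $\rho$ differ in sign with probability $\arccos(\rho)/\pi\le\sigma/2$. Smoothing therefore changes $\theta_u\circ\operatorname{sign}$ by at most $o_uk\sigma/2$ in $L^1$. Truncation changes it by at most a further $o_u\rho^m$. Thus
$$\|\Pi\theta_u-\theta_u\circ\operatorname{sign}\|_1\le o_u(k\sigma/2+e^{-L})\le2o_uk\sigma.$$
This difference depends on at most $k$ coordinates, so the same bound holds under the law of $G$. Since $|\mu_u|\le1$, Eqs. 3 and 4 give
$$\Big|\widetilde{\mathbb E}\big[(\theta(U)-\theta(Y))\cdot\mu(Y)\big]\Big|\le2Ak\sigma,\qquad\Big|\widetilde{\mathbb E}\big[(\theta(Y)-\theta(U))\cdot\mu(U)\big]\Big|\le2Ak\sigma. \tag{6}$$

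**Step 4: products are almost nonnegative.** Let $0\le f,g\le1$. Apply Lemma 2 to $f\circ\operatorname{sign}$. It gives $P$ of degree at most $m$ with
$$\|\Pi f-P^2\|_2\le\rho^m+13e^{-L}\le14e^{-L}.$$
The polynomial $(\Pi f-P^2)^2$ has degree at most $4m\le d$, so it has the same mean at $G$ as at $G^\circ$. By Eq. 3 and the nonnegativity of $P^2g$,
$$\widetilde{\mathbb E}\,[f(U)g(Y)]\ge-\mathbb E\big|\Pi f(G)-P(G)^2\big|\ge-14e^{-L}.$$

By Eq. 2, both $\widetilde{\mathbb E}\,\Gamma(U,Y)$ and $\widetilde{\mathbb E}\,\Gamma(Y,U)$ are at least $-28ARe^{-L}\ge-28A/d$. Expanding $\Gamma$ and using Eqs. 5 and 6, we conclude that
$$|\mathbb E\psi(U)-\mathbb E\psi(Y)|\le2Ak\sigma+28A/d.\qquad∎$$

### B.3. Proof of the Error Bound (Proposition 1)

Define
$$V_\eta(\theta,y)=\max_\mu\ \theta\cdot\mu-\Phi^*(\mu)-\tfrac\eta2\|\bar\mu-y\|_2^2 .$$
Let $\Phi_\eta$ be the conjugate of $\Phi^*+\frac\eta2\|\bar\mu\|_2^2$, and pad $y$ with zeros. Expanding the square gives
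$$V_\eta(\theta,y)=\Phi_\eta(\theta+\eta y)-\eta M/2. \tag{7}$$
Approximate each quadratic term by $M+1$ tangents. This shows that $\Phi_\eta$ is within $2$ of the conjugate of an $(R+2M^2)$-polyhedral function.

Substituting the output of inference into the maximum that defines $V_\eta$, we get
$$\tfrac{\eta M}2\,\mathrm{MSE}\ge\mathbb E\,(V_0-V_\eta)\big(\theta(X,X'),Y\big).$$
Both values are $1$-Lipschitz in the $1$-norm of $\theta$. Replacing $X'$ by $0$ therefore costs at most $2B$.

Now condition on $Z$, and apply Theorem 1 to the polyhedral approximations of both values, using Eq. 7. The arguments have coordinates that depend on at most $k+1$ labels, with total oscillation at most $A+2\eta M$. Writing $\theta^\circ=\theta(tU+\sqrt t\,Z,0)$, with $U$ uniform and independent of $Z$, we obtain
$$\mathrm{MSE}\ge\frac2{\eta M}\,\mathbb E\,(V_0-V_\eta)(\theta^\circ,U)-\delta. \tag{8}$$

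*Part (a).* Let $\mu^\eta$ attain $V_\eta(\theta^\circ,U)$. Substituting it into $V_0$ gives
$$V_0-V_\eta\ge\tfrac\eta2\|\bar\mu^\eta-U\|_2^2 .$$
The vector $\bar\mu^\eta$ is unique, and by Eq. 7 it is a function of $\theta^\circ+\eta U$. The only nonconstant coordinates of this argument are
$$w_a\big((t+\eta/w_a)U_a+\sqrt t\,Z_a\big),\qquad a\le M.$$
These are observations of independent signs, with signal-to-noise ratio at most $(t+\eta/w)^2/t$. Hence $\mathbb E\|\bar\mu^\eta-U\|_2^2\ge M\,b((t+\eta/w)^2/t)$, and Eq. 8 gives the claim.

*Part (b).* Let $\mu^0$ attain $V_0(\theta^\circ,U)$. The modulus gives, for every $\mu$,
$$\theta^\circ\cdot\mu-\Phi^*(\mu)\le V_0-\tfrac\kappa2\|\bar\mu-\bar\mu^0\|_2^2 .$$
Therefore
$$V_0-V_\eta\ge\min_v\Big\{\tfrac\kappa2\|v-\bar\mu^0\|_2^2+\tfrac\eta2\|v-U\|_2^2\Big\}=\frac{\kappa\eta}{2(\kappa+\eta)}\|\bar\mu^0-U\|_2^2 .$$
Since $\bar\mu^0$ is a function of $tU+\sqrt t\,Z$, its expected squared error is at least $Mb(t)$. Eq. 8 completes the proof. ∎

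## C. Proofs from Section 4

### C.1. Proof of Lemma 3

The product of a set of targets has mean zero unless every $S_i$ occurs in it an even number of times. It suffices to exclude such sets of size $1\le j\le d$.

In such a set, the $3j$ socket positions can be paired so that each pair belongs to one sign. There are at most $(3j)^{3j/2}$ pairings. Each has this property with probability at most $(D/(ND-3j))^{3j/2}\le(2/N)^{3j/2}$. A union bound gives failure probability at most
$$\sum_{j\le d}\Big(\frac{eM}j\Big)^j\Big(\frac{6j}N\Big)^{3j/2}\le\sum_{j\le d}\big(14D\sqrt{j/N}\big)^j .$$
The $j$th term is at most $2^{-j}$, and it tends to zero for each fixed $j$. So the sum tends to zero. ∎

### C.2. Proof of the Spin Glass Separation (Theorem 2)

*Part 1.* For fixed $D$, the expected number of cycles of any fixed length is bounded. So with probability $1-o(1)$, all but $o(N)$ of the neighborhoods explored by two rounds of BP are trees. On these, BP returns the posterior mean given the evidence in the neighborhood, because the spins are independent a priori.

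In such a neighborhood, estimate $S_i$ by the sign of $\sum_{a=(i,j,l)}X_aX'_jX'_l$, summing over the triples that contain $i$. Given $S$, the $D$ summands are independent, with mean $t^3S_i$ and variance depending only on $t$. By Chebyshev's inequality, the estimate is wrong with probability $O_t(1/D)$. The product of three such estimates recovers a target with the same order of error. Posterior means do at least as well, so the MSE is $O_t(1/D)+o(1)$.

*Part 2.* Apply Lemma 3 and Proposition 1(a), with
$$k=1,\qquad w=1/K,\qquad A\le2KtM,\qquad B\le KN(t+\sqrt t).$$
Choose $\eta$ so that $b((t+\eta K)^2/t)\ge b(t)-\varepsilon/2$. Since $L\le2cN^{1/6}$ for large $N$,
$$\delta=O_{t,K,\eta}\big(1/D+c^2D^{2/3}\big)+o(1).$$
This is below $\varepsilon/2$ if we take $D$ large and then $c$ small.

*Part 3.* A product is wrong only if one of its spins is wrong. Local consistency and a union bound therefore give $|\mu_a-Y_a|\le\sum_{i\in a}|\mu_i-S_i|$. Squaring, summing over $a$, and using $M=ND/3$, we get
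$$\frac1M\sum_a(\mu_a-Y_a)^2\le\frac9N\sum_i(\mu_i-S_i)^2.\qquad∎$$

### C.3. Proof of the Main Separation (Theorem 3)

*Part 1.* Represent messages by half their log-odds. Equality constraints pass messages unchanged. A variable adds its evidence to its other incoming messages. A parity constraint sends $\operatorname{artanh}\prod\tanh u$, where the product is over its other incoming messages $u$.

These rules commute with multiplication by a valid configuration. We may therefore assume that all true values are $+1$, so that the observations are independent $\mathcal N(t,t)$ variables. With probability $1-o(1)$, the following events all hold.

- The pilot observations of each tree sum to at least $rt/2$.
- Every target has $|X_a|\le\ln M$.
- For every complete subtree of sockets, the observations of the attached targets, counted once per socket, sum to at least $-3\ln M$.

The first two follow from Gaussian tail bounds. For the third, each target is counted $c\le3$ times, and $\mathbb Ee^{-2cX_a/3}\le1$. Markov's inequality bounds the failure probability by $M^{-2}$ for each of the $O(M)$ subtrees.

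All pilots of a tree are equally far from all of its sockets. Their evidence therefore first appears in the socket-to-parity messages at a common round $T_0=O(\log n)$. Before that round these messages vanish. So do all parity-to-socket messages, since each contains factors from two other sockets.

We claim that from round $T_0$ on, every socket-to-parity message is at least $rt/4$, for large $n$. We use induction on the round. Such a message is the pilot sum plus earlier parity messages sent to the other sockets of the same tree, each delayed according to its distance. Those sent before round $T_0$ vanish. The others come from all sockets within some distance, and these form a union of at most $h$ complete subtrees.

By the induction hypothesis, each of these messages has the form $\operatorname{artanh}(\tanh X_a\tanh u\tanh u')$, with $u,u'\ge rt/4$. It differs from $X_a$ by at most
$$4e^{-rt/2}\cosh^2X_a\le1/M.$$
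The socket's message is therefore at least $rt/2-3h\ln M-1\ge rt/4$, which proves the claim.

From then on, each target receives a message of at least $rt/4-O(1)$. This exceeds $|X_a|$ by an amount tending to infinity. So every target's belief tends to $+1$, uniformly over the rounds.

*Part 2.* Let $p=M+Nr=O(M)$ count the observed variables. Let $Q$ be the convex hull of their $2^N$ valid configurations, and take $\Phi^*(\mu)=\frac t2\|\mu\|_2^2$ on $Q$. If $y$ is the true configuration and $z$ the noise, inference projects $y+z/\sqrt t$ onto $Q$. The projection inequality gives $\|\mu-y\|_2^2\le z\cdot(\mu-y)/\sqrt t$. The Gaussian maximal inequality then gives
$$\mathbb E\|\mu-y\|_2^2\le\sqrt{2pN\ln2/t}=o(M).$$

*Parts 3 and 4.* By Lemma 3, we may take $d=\Theta(D^3)$, so that $d^{-1/3}=O(n^{-1/6})$. Also $Nr/M=O(n^{-1/6}\ln^3n)$ and $L=O(K)$.

For $K$-weighted potentials,
$$k=1,\qquad A\le2KtM,\qquad B\le KNr(t+\sqrt t).$$
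For $K$-local potentials, at most $Kn$ coordinates are nonconstant, and at most $KNr$ depend on pilots. Hence
$$k\le K,\qquad A\le2K^2n,\qquad B\le2K^2Nr.$$

Take $\eta=1/(K\ln n)$. In both cases,
$$\delta=O_t\big(K^6n^{-1/6}\ln^4n\big)=O_t\big(n^{-1/60}\ln^4n\big)=o(1).$$
Part 3 follows from Proposition 1(a), since $\eta/w\le1/\ln n$. Part 4 follows from Proposition 1(b), since $\eta/\kappa\le1/\ln n$. ∎
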